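# On stochastic MPC with small risk levels: Order-optimal limits on the gain over robust control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much average cost can be saved when robust state constraints are relaxed to chance constraints with risk $\varepsilon$, conditioned on the history $M$ steps earlier. This is the guarantee given by the multi-step stochastic model predictive control (MPC) scheme of Köhler, Geuss, and Zeilinger. We consider linear systems with bounded polytopic constraints, a strictly robustly feasible linear feedback, and i.i.d. disturbances whose density is bounded away from zero on their compact convex support in $\mathbb R^q$. We prove that no causal controller saves more than $C\max_{m\le M}m\rho^{m/2}\varepsilon^{1/(qm)}$, where $C$ and $\rho<1$ do not depend on $M$ or $\varepsilon$. A second-order example attains this bound up to a constant factor, for all $M$ and all small $\varepsilon$. In this example, the optimal gain for $M=\infty$ decays more slowly than every power of $\varepsilon$, and a horizon of order $\sqrt{\ln(1/\varepsilon)}$ is necessary and sufficient to obtain a constant fraction of it. On the same example, multi-step stochastic MPC gains only $O(\varepsilon^{1/(2q)})$, however it is tuned.

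## I. Introduction

Stochastic model predictive control (SMPC) accepts occasional constraint violations in exchange for a lower cost. For bounded disturbances, the alternative is a robust design [2]. Hence, it is important to know how much a given risk of violation can buy.

*Conditioning in SMPC:* Köhler, Geuss, and Zeilinger [1] observed that robust-stochastic MPC (RS-MPC) [2] and indirect feedback SMPC (IF-SMPC) [3] differ in the information on which their chance constraints are conditioned. Their multi-step SMPC (MS-SMPC) has a conditioning horizon $M$, with these two schemes as the extremes $M=1$ and $M=\infty$. They compare the schemes qualitatively in the edge case of vanishing risk, where each becomes a robust MPC. This leaves open how much can be gained near that edge case, how large $M$ must be, and whether MS-SMPC realizes the available gain.

*Performance limits:* Other schemes optimize the nominal initial state [4] or the feedback policy [5]. Indirect feedback is optimal on average under dissipativity and matching terminal conditions [6]. These results do not quantify the gain over the best robust controller.

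The closest bound known to us concerns static convex programs. Building on [7], Mohajerin Esfahani, Sutter, and Lygeros [8, Lemmas 3.2 and 3.4, Prop. 3.8] bound the gap between robust and chance-constrained values under a Slater condition. For regular uncertainty in dimension $n_{\mathrm d}$, their bound is $O(\varepsilon^{1/n_{\mathrm d}})$. It requires Lipschitz dependence on the uncertainty, uniformly over all decisions. General causal controllers do not have this property, and $n_{\mathrm d}$ grows without bound over time.

*Contribution:* We provide three results in the setting of [1], with the regularity conditions of Assumption 1 below.

1. We bound the gain of every causal controller over robust control, uniformly in $M$ and $\varepsilon$ (Theorem 1).
2. We construct an example in which a simple controller attains this bound up to a constant factor, for every $M$ and all small $\varepsilon$. This also determines the horizon needed in the example (Theorem 2).
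3. We show that, in this example, RS-MPC, IF-SMPC, and MS-SMPC obtain a vanishing fraction of the gain available with $M=3$ as $\varepsilon\to0$. This holds for all tube feedbacks and horizons (Theorem 3).

*Outline:* Section II states the problem and Section III collects preliminaries. We then present the general limit (Sec. IV), the matching example (Sec. V), and a numerical comparison (Sec. VI). Section VII concludes, and the appendix contains the proofs.

*Notation:* The Minkowski sum is $\oplus$, and $H_{(j)}$ is row $j$ of $H$. We write $a\asymp b$ if $a/b$ lies between two positive constants. Unspecified constants may depend on the system, constraints, cost, and disturbance law, but never on $M$, $\varepsilon$, time, or the controller.

## II. Problem setup

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+Dw(k),\qquad x(0)=0,\tag{1}$$
with $x(k)\in\mathbb R^n$ and i.i.d. zero-mean disturbances $w(k)\in\mathcal W\subset\mathbb R^q$. The input constraint $u(k)\in\mathcal U$ is hard. The state constraint set is $\mathcal X=\{x\mid H_{(j)}x\le1,\ j=1,\dots,r\}$. Performance is measured by
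$$\ell_{\rm avg}=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E[\ell(x(k),u(k))].$$

**Assumption 1.**

- (a) The set $\mathcal W$ is compact and convex, and $w(k)$ has a density that is bounded away from zero on $\mathcal W$.
- (b) The sets $\mathcal X,\mathcal U$ are bounded polytopes. The cost $\ell$ is locally Lipschitz and bounded below on $\mathbb R^n\times\mathcal U$.
- (c) There is a $K_0$ with $\Phi_0=A+BK_0$ Schur stable such that $\mathcal E=\bigoplus_{l\ge0}\Phi_0^lD\mathcal W$ satisfies $\mathcal E\subset\operatorname{int}\mathcal X$ and $K_0\mathcal E\subset\operatorname{int}\mathcal U$.

A *controller* is a $\mathcal U$-valued input process adapted to a filtration $(\mathcal F_k)$, where $w(k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. This allows arbitrary memory, nonlinearity, and randomization. For negative indices, including $-\infty$, $\mathcal F_k$ is trivial.

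**Definition 1.** (Admissibility and gain) Let $M\in\{1,2,\dots,\infty\}$ and $\varepsilon\in(0,1)$. A controller is *$(M,\varepsilon)$-admissible* if, almost surely,
$$\Pr[H_{(j)}x(k)>1\mid\mathcal F_{k-M}]\le\varepsilon\qquad\text{for all }j,k.\tag{2}$$
It is *robust* if $x(k)\in\mathcal X$ almost surely for all $k$. Let $J_{\rm rob}$ be the infimum of $\ell_{\rm avg}$ over robust controllers. The *gain* of a controller is $J_{\rm rob}-\ell_{\rm avg}$, and $\Delta_M(\varepsilon)$ is its supremum over $(M,\varepsilon)$-admissible controllers.

**Remark 1.** (Problem setup) The probability level in [1] is $p=1-\varepsilon$. For $M=\infty$, (2) is the usual closed-loop chance constraint. For finite $M$, it is conditioned on the whole history up to time $k-M$. Assumption 1(a) covers uniform and truncated Gaussian disturbances.

## III. Preliminaries - SMPC and robust invariance

### A. Multi-step SMPC

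The schemes in [1] use a prediction horizon $N$ and a fixed tube feedback $K$, with $\Phi=A+BK$ Schur stable. They tighten constraints on a nominal state by a quantile for the $M$ most recent disturbances and by worst-case bounds for older ones. Hence, as long as their optimization problems remain feasible,
$$H_{(j)}x(k)\le1-\gamma_{\min\{k,M\},(j)}+\sum_{l<\min\{k,M\}}H_{(j)}\Phi^lDw(k-1-l),\tag{3}$$
where $\gamma_{\min\{k,M\},(j)}$ is at least the $(1-\varepsilon)$-quantile of the sum. The sum is independent of $\mathcal F_{k-M}$, so these schemes are $(M,\varepsilon)$-admissible. We use no other property of them.

### B. Escape rate

Fix a weighted Euclidean norm with unit ball $\mathbb B$ and $\|\Phi_0\|\le\lambda<1$. Choose $\eta>0$ with
$$\mathcal E\oplus\eta\mathbb B\subseteq\mathcal X,\qquad K_0(\mathcal E\oplus\eta\mathbb B)\subseteq\mathcal U,$$
and let $R$ be the diameter of $\mathcal X$. Let $\mathcal C$ be the maximal robust control invariant subset of $\mathcal X$. It is compact and convex, and it contains every $x\in\mathcal X$ that can be robustly steered into $\mathcal C$ in one step.

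Let $\nu(x)=\operatorname{dist}(x,\mathcal X)$. A bar denotes the worst case over one step, e.g., $\bar\nu(x,u)=\max_{w\in\mathcal W}\nu(Ax+Bu+Dw)$.

**Definition 2.** (Escape rate) A number $\rho\in(0,1)$ is an *escape rate* if there are a Lipschitz function $\psi:\mathbb R^n\to[0,\infty)$ and a constant $c_0\ge0$ such that
$$\operatorname{dist}(x,\mathcal C)\le c_0(\psi(x)+\nu(x)),\qquad x\in\mathbb R^n,\tag{4a}$$
$$\psi(x)\le\rho\,\bar\psi(x,u)+c_0\bar\nu(x,u),\qquad(x,u)\in\mathcal X\times\mathcal U.\tag{4b}$$

Thus, outside $\mathcal C$, some disturbance either causes a violation or increases $\psi$ by a factor of at least $1/\rho$.

**Proposition 1.** *Under Assumption 1, $\rho=1-(1-\lambda)\eta/R$ is an escape rate.*

The proof (App. A) adapts the convexity argument that Liu and Ozay [9] use to show exponential convergence of backward reachable sets to $\mathcal C$.

## IV. Fundamental limit - all causal controllers

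Given an escape rate $\rho$, define
$$f(m)=m\,\rho^{m/2}\,\varepsilon^{1/(qm)},\qquad\omega_M(\varepsilon)=\max_{1\le m\le M}f(m),\tag{5}$$
where the maximum is over integers.

**Theorem 1.** *Let Assumption 1 hold and let $\rho$ be any escape rate. There is a constant $C$ such that*
$$\Delta_M(\varepsilon)\le C\,\omega_M(\varepsilon)\qquad\text{for all }M\in\{1,2,\dots,\infty\},\ \varepsilon\in(0,1).$$

### A. Conceptual idea

From a state at distance $\theta$ from $\mathcal C$, a run of nearly worst-case disturbances forces a violation. At step $i$, the run only needs a precision of roughly $\theta\rho^{-i}$. Condition (2) therefore makes such states rare whenever $M$ steps of this run are more likely than $\varepsilon$. The threshold is $\theta\asymp\omega_M(\varepsilon)$.

We then convert the controller into a robust one at an extra cost of $O(\theta)$. As in the Slater argument of [8], we mix it with a strictly feasible solution. Here the mixing weight must vary causally over time, to absorb the rare excursions. Details are in Appendix B.

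### B. Discussion

Define
$$M_\star=\sqrt{\frac{2\ln(1/\varepsilon)}{q\ln(1/\rho)}},\qquad\text{so that}\qquad f(m)=m\,\rho^{M_\star+(m-M_\star)^2/(2m)}.\tag{6}$$
The function $f$ increases on $[1,M_\star]$. Moreover, $f(m)\le2M_\star\rho^{M_\star}$ for $m\le2M_\star$, and $f(m)\le m\rho^{m/8}\rho^{M_\star}$ for $m>2M_\star$. For $m_\star=\lfloor M_\star-\sqrt{M_\star}\rfloor$ and small $\varepsilon$, (6) gives $f(m_\star)\asymp M_\star\rho^{M_\star}$. Hence, for small $\varepsilon$,
$$\omega_M=f(M)\ \text{ if }M\le M_\star,\qquad\omega_M\asymp f(m_\star)\asymp M_\star\rho^{M_\star}\ \text{ if }M\ge m_\star.\tag{7}$$

In particular, any controller with the one-step guarantee of RS-MPC gains $O(\varepsilon^{1/q})$. Any controller that meets the usual closed-loop chance constraints gains
$$O\!\left(\sqrt{\ln(1/\varepsilon)}\;\exp\!\left(-\sqrt{\tfrac2q\ln(1/\rho)\ln(1/\varepsilon)}\right)\right)\quad\text{as }\varepsilon\to0.\tag{8}$$

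**Remark 2.** (Strict feasibility) The interior in Assumption 1(c) cannot be dropped. Let $x_1^+=u+w$ and $x_2^+=x_2+u$, with $w$ uniform on $[-1,1]$, constraints $|x_1|\le1$, $|x_2|\le2$, $|u|\le1$, and $\ell=(x_2-1)^2$. The stabilizing feedback $K_0=[0\ \ {-1}]$ gives $\mathcal E\subseteq\mathcal X$. Robustness forces $u\equiv0$, whereas inputs $0\le u\le\varepsilon$ are admissible and steer $x_2$ to $1$. Hence, $\Delta_1(\varepsilon)=1$ for every $\varepsilon>0$.

## V. Matching example - control with a time-out

### A. System

Fix any $q\ge1$ and $\rho\in(0,1)$. Let $w(k)$ be uniform on $[-1,1]^q$ and let $d(k)$ be the mean of its components. Consider
$$\begin{gathered}x_1(k+1)=u(k)+d(k),\qquad x_2(k+1)=x_1(k),\\ y:=x_2-\rho x_1\le2,\qquad|u|\le2,\qquad\ell(x,u)=-u.\end{gathered}\tag{9}$$
To make $\mathcal X$ bounded, we add $|x_1|,|x_2|\le4$, which can never be violated. Assumption 1 holds with $K_0=0$ and $\mathcal E=[-1,1]^2$.

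As in Case 2 of [1], the cost pushes the state against the constraint. The map from $u$ to $y$ has an unstable zero at $1/\rho$. Consequently, raising the input prevents the next violation but makes later ones harder to avoid.

### B. Proposed controller

The smallest input that ensures $y(k+1)\le2$ for all disturbances is
$$u_{\rm s}(k)=1+(x_1(k)-2)/\rho.$$
Choose $\delta>0$ and an integer $m\ge1$, and set $u(0)=1+\delta$. For $k\ge1$, let $j(k)$ be the last time before $k$ at which the input was $1+\delta$, and apply
$$u(k)=\begin{cases}\max\{1+\delta,\,u_{\rm s}(k)\},&k-j(k)<m-1,\\1+\delta,&\text{otherwise.}\end{cases}\tag{10}$$
This is a one-step safety filter (cf. [10]) with a time-out. After $m-2$ consecutive interventions, it returns to the desired input and accepts a possible violation.

**Theorem 2.** *For system (9), $J_{\rm rob}=-1$ and $\rho$ is an escape rate. There is an $\varepsilon_0>0$ such that*
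$$\Delta_M(\varepsilon)\asymp\omega_M(\varepsilon)\qquad\text{for all }M\in\{1,2,\dots,\infty\},\ \varepsilon\in(0,\varepsilon_0],$$
*and controller (10) with suitable $m,\delta$ attains this order. For a choice $M=M(\varepsilon)$, the ratio $\Delta_M/\Delta_\infty$ stays bounded away from zero as $\varepsilon\to0$ if and only if $M\ge M_\star-O(\sqrt{M_\star})$.*

The proof is in Appendix C. Thus, for every $q$ and $\rho$, Theorem 1 cannot be improved in general by more than a constant factor. This includes the exponent and the logarithmic prefactor in (8).

### C. Shortcomings of fixed linear tubes

The schemes in [1] do not attain this gain.

**Theorem 3.** *Apply RS-MPC, IF-SMPC, or MS-SMPC to system (9), with any stabilizing $K$ and any $N,M$ for which the scheme remains feasible. These choices may depend on $\varepsilon$. Then*
$$J_{\rm rob}-\ell_{\rm avg}\le\frac{1+\rho}{1-\rho}\cdot\frac{(3\varepsilon)^{1/(2q)}}{\sqrt{P_\rho}},\qquad P_\rho=\prod_{i\ge1}(1-\rho^i).$$

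The proof is in Appendix D. For small $\varepsilon$, controller (10) with $m=3$ gains order $\varepsilon^{1/(3q)}$. It therefore outperforms every tuning of MS-SMPC, including those with the weaker guarantee $M=\infty$, and the ratio of the gains is unbounded as $\varepsilon\to0$.

**Remark 3.** (Scope) Theorem 1 is sharp in the worst case. Individual problems can have a smaller gain, for example if the constraints are inactive. Theorem 3 relies on (3), so we make no such claim for [4], [5]. Theorem 1 with $M=\infty$ does apply to those schemes whenever Assumption 1 holds and they meet the chance and hard input constraints.

## VI. Numerical comparison

We evaluate the closed-form expressions for (9) with $q=1$ and $\rho=1/2$.

With $K=0$, both RS-MPC and IF-SMPC maximize the sum of the planned inputs $c_i$ subject to $c_i-\rho c_{i+1}\le2-\beta$ and $c_N=0$. The first-step constraint only bounds the first input from below. The exact tightenings are $\beta=3/2-\varepsilon$ for RS-MPC and $\beta=3/2-2\sqrt\varepsilon$ for IF-SMPC. For small $\varepsilon$, both schemes therefore apply the constant input $(2-\beta)(1-\rho^N)/(1-\rho)$. As $N\to\infty$, their gains are $2\varepsilon$ and $4\sqrt\varepsilon$, respectively.

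For controller (10), we use $\delta=2(m!\,\varepsilon)^{1/m}\rho^{(m-1)/2}$. This satisfies the admissibility conditions (18) in Appendix C for all entries of Table I.

| Controller | $\varepsilon=10^{-6}$ | $\varepsilon=10^{-9}$ |
|---|---|---|
| RS-MPC, $K=0$, $N\to\infty$ | $2.0\cdot10^{-6}$ | $2.0\cdot10^{-9}$ |
| IF-SMPC, $K=0$, $N\to\infty$ | $4.0\cdot10^{-3}$ | $1.3\cdot10^{-4}$ |
| MS-SMPC, any $K,N,M$ | $\le9.7\cdot10^{-3}$ | $\le3.1\cdot10^{-4}$ |
| Time-out, $m=3$ | $\ge1.8\cdot10^{-2}$ | $\ge1.8\cdot10^{-3}$ |
| Time-out, $m=5$ | $\ge8.2\cdot10^{-2}$ | $\ge2.0\cdot10^{-2}$ |

*Table I: Comparison - gain over the optimal robust controller.*

At $\varepsilon=0$, both MPC schemes approach the robust optimum as $N\to\infty$. The differences in the table thus come from how the risk is used. A risk of $10^{-9}$ per step still improves the robust optimum by at least 2%, more than 60 times what MS-SMPC can achieve.

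## VII. Conclusion

Under Assumption 1, we determined the largest possible order of the gain of chance-constrained control over robust control, jointly in the risk and the conditioning horizon. A second-order system attains this order, and a horizon of order $\sqrt{\ln(1/\varepsilon)}$ is needed there to approach the unconditioned gain within a constant factor. On that system, increasing $M$ in MS-SMPC never yields more than the order available with $M=2$. Extending the time-out mechanism to a tractable SMPC design for general systems remains open.

## References

[1] J. Köhler, F. Geuss, and M. N. Zeilinger, "On stochastic MPC formulations with closed-loop guarantees: Analysis and a unifying framework," arXiv:2304.00069, 2023.

[2] B. Kouvaritakis and M. Cannon, *Model Predictive Control: Classical, Robust and Stochastic*. Springer, 2016.

[3] L. Hewing, K. P. Wabersich, and M. N. Zeilinger, "Recursively feasible stochastic model predictive control using indirect feedback," *Automatica*, vol. 119, 2020.

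[4] J. Köhler and M. N. Zeilinger, "Recursively feasible stochastic predictive control using an interpolating initial state constraint," arXiv:2203.01073, 2022.

[5] M. Bartos, A. Didier, J. Sieber, J. Köhler, and M. N. Zeilinger, "Stochastic MPC with online-optimized policies and closed-loop guarantees," arXiv:2502.06469, 2025.

[6] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, and L. Grüne, "Closed-loop analysis of linear stochastic MPC with risk-averse constraints," arXiv:2604.11183, 2026.

[7] T. Kanamori and A. Takeda, "Worst-case violation of sampled convex programs for optimization with uncertainty," *J. Optim. Theory Appl.*, vol. 152, 2012.

[8] P. Mohajerin Esfahani, T. Sutter, and J. Lygeros, "Performance bounds for the scenario approach and an extension to a class of non-convex programs," *IEEE Trans. Autom. Control*, vol. 60, 2015; arXiv:1307.0345.

[9] Z. Liu and N. Ozay, "On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems," arXiv:2207.04726, 2022.

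[10] K. P. Wabersich and M. N. Zeilinger, "Linear model predictive safety certification for learning-based control," in *Proc. IEEE Conf. Decision and Control*, 2018.

[11] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[12] T. Dunker, M. A. Lifshits, and W. Linde, "Small deviation probabilities of sums of independent random variables," in *High Dimensional Probability*. Birkhäuser, 1998.

## Appendix

### A. Proof - Proposition 1

Let $\mathcal S_0=\mathcal E\oplus\lambda\eta\mathbb B$ and $\mathcal S_1=\mathcal E\oplus\eta\mathbb B$. The feedback $K_0$ robustly steers $\mathcal S_1$ into $\mathcal S_0$, so $\mathcal S_1\subseteq\mathcal C$. Denote support functions by $\sigma$. For $\xi$ of unit dual norm,
$$\phi(\xi):=\sigma_{\mathcal C}(\xi)-\sigma_{\mathcal S_0}(\xi)\in[(1-\lambda)\eta,R],$$
$$\sigma_{\mathcal C}(\xi)-\sigma_{\mathcal S_1}(\xi)=\phi(\xi)-(1-\lambda)\eta\le\rho\,\phi(\xi).$$
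Define
$$\psi(x)=\max\Big\{0,\ \max_\xi\frac{\xi^\top x-\sigma_{\mathcal C}(\xi)}{\phi(\xi)}\Big\}.$$
This function is Lipschitz and satisfies $\operatorname{dist}(x,\mathcal C)\le R\psi(x)$, which gives (4a). For $t\ge0$, we have $\psi(x)\le t$ if and only if $x+t\mathcal S_0\subseteq(1+t)\mathcal C$.

Let $(x,u)\in\mathcal X\times\mathcal U$, $t=\bar\psi(x,u)$, and $z\in\mathcal S_1$. The pair $((x,u)+t(z,K_0z))/(1+t)$ lies in $\mathcal X\times\mathcal U$. Each of its successors has the form $(x^++tz^+)/(1+t)$ with $\psi(x^+)\le t$ and $z^+\in\mathcal S_0$, and hence lies in $\mathcal C$.

Maximality of $\mathcal C$ now yields $x+t\mathcal S_1\subseteq(1+t)\mathcal C$. Therefore, $\xi^\top x-\sigma_{\mathcal C}(\xi)\le t\rho\phi(\xi)$ for all $\xi$, which gives (4b). ∎

### B. Proof - Theorem 1

Set
$$\Gamma=\frac{8r}{\rho^{5/2}(1-\sqrt\rho)},\qquad\theta=\Gamma\omega_M(\varepsilon).$$
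Every gain is at most $\bar\ell:=\max_{\mathcal X\times\mathcal U}\ell-\inf_{\mathbb R^n\times\mathcal U}\ell$. It thus suffices to treat $\theta\le\theta_0$, for a constant $\theta_0\le1/2$ fixed in Part III. Fix an $(M,\varepsilon)$-admissible controller. We construct a robust controller whose cost is larger by at most $O(\theta)$.

**Part I. Excursions are rare:** With a constant $c_1>0$ determined below, call time $k$ *bad* unless
$$x(k)\in\mathcal X\quad\text{and}\quad Ax(k)+Bu(k)+D\mathcal W\subseteq\mathcal C\oplus c_1\theta\mathbb B.\tag{11}$$
We show that there are events $E_k',E_k''\in\mathcal F_k$ such that, almost surely,
$$\{k\text{ bad}\}\subseteq E_k'\cup E_k'',\qquad\Pr[E_k'\mid\mathcal F_{k-1}]\le\theta^q,\qquad\Pr[E_k'']\le\theta^{2q}.\tag{12}$$

*Step 1: Precision levels.* Let $m$ be the smallest integer $j\ge1$ with $j=M$ or $\theta\rho^{-j}\ge j$. Let $T\ge1$ be the smallest integer with $\rho^T\le\theta$. Define
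$$b_i=\frac\theta m\rho^{-i}\ \ (0\le i<m),\qquad b_i=\min\Big\{1,\frac\theta m\rho^{-(i+m)/2}\Big\}\ \ (i\ge m),\qquad\pi_t=\prod_{i<t}b_i^q.$$
By minimality of $m$, the sequence $b_i$ is nondecreasing and lies in $(0,1]$. If $m<M$, then $\theta\rho^{-m}\ge1$ and hence $T\le m$. Summing the geometric series and using $\theta\ge\Gamma f(m)$ gives, respectively,
$$\sum_{i\ge0}\rho^ib_i\le\theta+\frac{\theta}{1-\sqrt\rho},\qquad\frac{\varepsilon}{\pi_m}\le(\Gamma\sqrt\rho)^{-qm}.\tag{13}$$

*Step 2: Nearly worst-case disturbances.* For $\bar w\in\mathcal W$ and $s\in(0,1]$, the set $\bar w+s(\mathcal W-\bar w)$ lies in $\mathcal W$ and has volume $s^q\operatorname{vol}\mathcal W$. Hence, there is a constant $s_0$ with
$$\Pr[|w-\bar w|\le s_0b]\ge b^q\qquad\text{for all }\bar w\in\mathcal W,\ b\in(0,1].$$
Let $L$ be $s_0$ times a common Lipschitz constant of the maps $w\mapsto\psi(z+Dw)$ and $w\mapsto\nu(z+Dw)$.

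Fix $k$, and write $\psi_t,\bar\psi_t,\bar\nu_t$ for the values at time $k+t$. Let $V_t=\{x(k+t)\notin\mathcal X\}$ and
$$G_t=\big(\{\bar\nu_t>Lb_t\}\cap V_{t+1}\big)\cup\{\bar\nu_t\le Lb_t,\ \psi_{t+1}\ge\bar\psi_t-Lb_t\}.$$
The event $G_t$ occurs if $w(k+t)$ is within $s_0b_t$ of the relevant maximizer. Thus, $\Pr[G_t\mid\mathcal F_{k+t}]\ge b_t^q$.

Suppose that $G_0,\dots,G_{T-1}$ occur and none of $V_0,\dots,V_T$ does. Then $\bar\nu_t\le Lb_t$ and $\bar\psi_t\le\psi_{t+1}+Lb_t$ for $t<T$, so (4b) gives
$$\psi_t\le\rho\psi_{t+1}+(1+c_0)Lb_t.$$
With (13), $\rho^T\le\theta$, and $\psi_T\le\max_{\mathcal X}\psi$, we obtain $\psi_1=O(\theta)$ and hence $\bar\psi_0+\bar\nu_0=O(\theta)$. By (4a), condition (11) holds for a suitable constant $c_1$, which we now fix.

Define
$$\Lambda_t=\prod_{i<t}\frac{\mathbf 1_{G_i}}{\Pr[G_i\mid\mathcal F_{k+i}]},\qquad Z_t=\mathbb E[\Lambda_t\mathbf 1_{V_t}\mid\mathcal F_k].$$
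The process $\Lambda_t$ is a martingale with $\Lambda_0=1$. If $k$ is bad and $\Lambda_T>0$, then one of $V_0,\dots,V_T$ occurs. Since being bad is $\mathcal F_k$-measurable,
$$\sum_{t=0}^TZ_t=\mathbb E\Big[\Lambda_T\sum_{t=0}^T\mathbf 1_{V_t}\,\Big|\,\mathcal F_k\Big]\ge1\qquad\text{on }\{k\text{ bad}\}.\tag{14}$$

*Step 3: Late violations.* Consider $t=M+j\le T$ with $j\ge0$, which is only possible if $m=M$. Since $j<T$, we have $b_0\le\theta<\rho^j$. Together with $b_j\ge\min\{1,b_0\rho^{-j/2}\}$, this gives $b_0/b_j\le\rho^{j/2}$.

We bound $\Lambda_t\le\Lambda_j\prod_{i=j}^{j+M-1}b_i^{-q}$ and apply (2) conditioned on $\mathcal F_{k+j}$. By monotonicity of $b_i$,
$$Z_{M+j}\le r\varepsilon\prod_{i=j}^{j+M-1}b_i^{-q}\le\frac{r\varepsilon}{\pi_m}\cdot\frac{b_0}{b_j}\le\frac{r\rho^{j/2}}{\Gamma\sqrt\rho}.$$
Hence, these terms contribute less than $1/4$ to (14).

*Step 4: Early violations.* If $m=M$, set $E_k'=\{Z_{M-1}\ge1/4\}$ and $\mathcal T=\{0,\dots,m-2\}$. If $m<M$, set $E_k'=\emptyset$ and $\mathcal T=\{0,\dots,m\}$. In both cases, let $E_k''=\{\sum_{t\in\mathcal T}Z_t\ge1/4\}$. Step 3 and (14) give the inclusion in (12).

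Let $\bar b=\theta\rho^{-m}$. If $m=M$, then $b_i\le\bar b$ for $i<m$, so $\pi_m/\pi_{m-1}\le\bar b^q$ and $\pi_m/\pi_t\le\bar b^{2q}$ for $t\in\mathcal T$. The second bound also holds if $m<M$, because then $\bar b\ge1$.

Using $\Lambda_t\le1/\pi_t$, (2), (13), and Markov's inequality, we obtain
$$\Pr[E_k'\mid\mathcal F_{k-1}]\le4r(\Gamma\rho^{3/2})^{-qm}\theta^q,\qquad\Pr[E_k'']\le4r(m+1)(\Gamma\rho^{5/2})^{-qm}\theta^{2q}.$$
The first bound uses that (2) at time $k+M-1$ is conditioned on $\mathcal F_{k-1}$. Since $\Gamma\rho^{5/2}\ge8r$, (12) follows.

**Part II. Announcing excursions:** Repairing an unforeseen bad time will cost $O(\ln(1/\theta))$, whereas one that is known in advance will cost $O(1)$. We therefore construct:

- a filtration $\hat{\mathcal F}_k\supseteq\mathcal F_k$;
- disturbances $\hat w(k)$ that have the law of $w$, are $\hat{\mathcal F}_{k+1}$-measurable, and are independent of $\hat{\mathcal F}_k$;
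- $\hat{\mathcal F}_0$-measurable indicators $I_k$.

They will satisfy, for a constant $c_2$,
$$\begin{gathered}\Pr[I_k=1]\le\theta,\qquad\Pr[k\text{ bad},\,I_k=0]\le2\theta^2,\\ I_{k+1}=0\ \Rightarrow\ \|D(\hat w(k)-w(k))\|\le c_2\theta.\end{gathered}\tag{15}$$

*Case a):* If $q\ge2$, take $I_k=0$, $\hat w=w$, and $\hat{\mathcal F}_k=\mathcal F_k$. Then (15) follows from (12).

*Case b):* If $q=1$, adjoin independent variables $U_k$, uniform on $[0,1]$, and let $\mathcal G_k$ be generated by $\mathcal F_k$ and $U_0,\dots,U_k$. Write $\alpha_k=\Pr[E_k'\mid\mathcal F_{k-1}]\le\theta$. Set $I_k=1$ if $E_k'$ occurs or $U_k\le(\theta-\alpha_k)/(1-\alpha_k)$, and $I_k=0$ otherwise.

Then $\Pr[I_k=1\mid\mathcal G_{k-1}]=\theta$. Hence, $(I_j)_{j>k}$ is independent of $\mathcal G_k$, and the first line of (15) follows from (12).

Let $F$ be the distribution function of $w$, and let $F_k^i$ be the conditional distribution function of $w(k)$ given $\mathcal G_k$ and $I_{k+1}=i$. Since $F=(1-\theta)F_k^0+\theta F_k^1$, both are continuous and $|F_k^0-F|\le\theta$. Define
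$$\hat w(k)=F^{-1}\big(F_k^{I_{k+1}}(w(k))\big).$$
By Assumption 1(a), $F^{-1}:[0,1]\to\mathcal W$ is Lipschitz, which gives the second line of (15).

By construction, $\hat w(k)$ has law $F$, is independent of $(\mathcal G_k,I_{k+1})$, and is $\mathcal G_{k+1}$-measurable. The later indicators are independent of $\mathcal G_{k+1}$. Hence, $\hat w(k)$ is independent of $\hat{\mathcal F}_k$, defined as the $\sigma$-algebra generated by $\mathcal G_k$ and all the $I_j$.

**Part III. Robust controller:** Choose a constant $g>1$ with
$$\lambda\eta+(g-1)(1+R)\le\eta/g.$$
Let $S$ be the largest integer with $(c_1+c_2)\theta\le(g-1)g^{-S}$, and choose $\theta_0$ so that $S\ge1$. Then $g^{-S}=O(\theta)$ and $S=O(\ln(1/\theta))$.

A bad time $k$ with $I_k=0$ is called a *surprise*. Time $k$ is *regular* if it is not bad and none of $k-S,\dots,k$ is a surprise. Let $\mathcal A$ consist of $j-1$ and $j$ for each $j$ with $I_j=1$, and of $j+S$ for each surprise $j$. Define the weight
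$$\tau_k=\max\{g^{-S},\,g^{-\operatorname{dist}(k,\mathcal A)}\}.$$
Surprises after time $k$ do not affect $\tau_k$, so it is $\hat{\mathcal F}_k$-measurable. Furthermore, $\tau_{k+1}/\tau_k\in[1/g,g]$.

Next, we define a reference $(z(k),v(k))\in\mathcal X\times\mathcal U$ with $z(0)=0$, and write $z^+(k)=Az(k)+Bv(k)+D\hat w(k)$. At regular times, $(z(k),v(k))=(x(k),u(k))$. At other times, $z(k)$ is the projection of $z^+(k-1)$ onto $\mathcal C$ (for $k\ge1$), and $v(k)$ is the minimum-norm input in $\mathcal U$ that keeps all successors in $\mathcal C$. We claim that
$$\tau_k<1\ \Rightarrow\ \|z^+(k)-z(k+1)\|\le(c_1+c_2)\theta.\tag{16}$$
There are three cases:

- If $k+1$ is not regular, (16) holds because $z^+(k)$ is always within $c_1\theta$ of $\mathcal C$.
- If $k$ and $k+1$ are regular, then $\tau_k<1$ implies $I_{k+1}=0$, and (15) applies.
- If $k+1$ is regular and $k$ is not, then $k-S$ is a surprise or $I_k=1$. Hence, $k\in\mathcal A$ and $\tau_k=1$.

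Let $e(k+1)=\Phi_0e(k)+D\hat w(k)$ with $e(0)=0$, so that $e(k)\in\mathcal E$. We control system (1), with state $\hat x$ and disturbance $\hat w$, by
$$\hat u(k)=(1-\tau_k)v(k)+K_0\big(\tau_ke(k)+\chi(k)\big),\qquad\chi(k)=\hat x(k)-(1-\tau_k)z(k)-\tau_ke(k).$$
Then $\chi(0)=0$ and
$$\chi(k+1)=\Phi_0\chi(k)+(1-\tau_k)\big(z^+(k)-z(k+1)\big)+(\tau_{k+1}-\tau_k)\big(z(k+1)-e(k+1)\big).$$
If $\|\chi(k)\|\le\eta\tau_k$, then (16) and the choices of $S$ and $g$ give
$$\|\chi(k+1)\|\le\big(\lambda\eta+(g-1)(1+R)\big)\tau_k\le\eta\tau_{k+1}.$$
By induction, $\zeta(k):=e(k)+\chi(k)/\tau_k\in\mathcal E\oplus\eta\mathbb B$ for all $k$. Therefore,
$$(\hat x(k),\hat u(k))=(1-\tau_k)(z(k),v(k))+\tau_k(\zeta(k),K_0\zeta(k))\in\mathcal X\times\mathcal U,$$
and the new controller is robust.

**Part IV. Performance bound:** The new stage cost exceeds the original one by at most $O(\tau_k)$ at regular times, and by at most $\bar\ell$ at other times. By (15), $\Pr[j\in\mathcal A]\le3\theta$ for every $j$. Hence,
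$$\mathbb E[\tau_k]\le g^{-S}+3\theta\sum_{j\in\mathbb Z}g^{-|k-j|}=O(\theta),\qquad\Pr[k\text{ not regular}]\le\theta+2(S+1)\theta^2=O(\theta).$$
Averaging over $k$ yields $J_{\rm rob}\le\ell_{\rm avg}+O(\theta)$. ∎

### C. Proof - Theorem 2

**Part I. Robust optimum:** The input $u\equiv1$ keeps $\mathcal C_0=\{x\in\mathcal X\mid x_1\le2\}$ invariant, so $J_{\rm rob}\le-1$. For any robust controller, let $\bar u=\sup_k\operatorname{ess\,sup}u(k)$. The constraint $y(k+2)\le2$ implies
$$u(k)+d(k)-\rho d(k+1)\le2+\rho\bar u.$$
The three terms on the left are independent. Thus, $\bar u+1+\rho\le2+\rho\bar u$, i.e., $\bar u\le1$. This shows $J_{\rm rob}=-1$.

**Part II. Escape rate:** Take $\psi(x)=\max\{0,x_1-2\}$. By Hoffman's bound [11], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to $\mathcal C_0\subseteq\mathcal C$, this gives (4a). For (4b), write
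$$x_1-2=\rho(u-1)+\big[x_1-\rho(u-1)-2\big].$$
Choosing $d=1$ shows $u-1\le\bar\psi(x,u)$. The bracket is the next value of $y-2$ for $d=-1$, so it is at most a constant times $\bar\nu(x,u)$. Theorem 1 now gives $\Delta_M\le C\omega_M$.

**Part III. Chance constraint satisfaction:** Let $m\ge2$, $k\ge1$, and $j=j(k)$. Strictly between times $j$ and $k$, controller (10) applies $u_{\rm s}$. Induction gives
$$u_{\rm s}(j+t)-1=\rho^{-t}\Big(\delta-\sum_{i<t}\rho^i(1-d(j+i))\Big),\qquad1\le t\le k-j.$$
In particular, all inputs lie in $[1+\delta,\,1+\delta\rho^{-(m-2)}]$.

No violation occurs at times $0$ and $1$. A violation at time $k+1\ge2$ requires a time-out, i.e., $j=k-m+1$. Since then $y(k+1)-2=\rho\,(u_{\rm s}(k)-2-\delta-d(k))$, it also requires
$$\sum_{i=0}^{m-2}\rho^i\big(1-d(k-m+1+i)\big)+\rho^{m-1}(1+d(k))<\delta.\tag{17}$$
This event is independent of $\mathcal F_{k+1-m}$.

Event (17) is a small deviation of a geometrically weighted sum, a classical topic (cf. [12]). Here an elementary estimate suffices. In terms of $qm$ independent variables uniform on $[0,2]$, (17) defines a simplex with axis intercepts $q\delta\rho^{-i}$, $0\le i<m$, each repeated $q$ times. Hence, controller (10) is $(M,\varepsilon)$-admissible for all $M\ge m$ if
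$$\delta\le\rho^{m-2}\qquad\text{and}\qquad\Psi_m(\delta):=\frac{(q\delta/2)^{qm}}{(qm)!}\,\rho^{-qm(m-1)/2}\le\varepsilon.\tag{18}$$
For $m=1$, the input is constant and a violation requires $1+d(k)<\delta/\rho$. In this case, $\delta\le1$ and $\Psi_1(\delta/\rho)\le\varepsilon$ suffice.

**Part IV. Performance:** Choose $m=\min\{M,m_\star\}$ and $\delta=\rho f(m)/2$. Using $(qm)!\ge(qm/\mathrm e)^{qm}$,
$$\Psi_m(\delta)\le\Psi_m(\delta/\rho)\le(\mathrm e\sqrt\rho/4)^{qm}\,\varepsilon\le\varepsilon.$$
By (6), $\delta\rho^{-m}\le m\rho^{M_\star-m}\le M_\star\rho^{\sqrt{M_\star}}$, which is at most $1$ for small $\varepsilon$. The controller is therefore admissible. Its gain is at least $\delta$, and $\delta\asymp\omega_M$ by (7).

Finally, (6) and (7) give $\Delta_M/\Delta_\infty\asymp1$ for $M\ge M_\star$, and
$$\frac{\Delta_M}{\Delta_\infty}\asymp\frac{M}{M_\star}\,\rho^{(M_\star-M)^2/(2M)}\qquad\text{for }M\le M_\star.$$
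This stays bounded away from zero exactly when $M_\star-M=O(\sqrt{M_\star})$. ∎

### D. Proof - Theorem 3

Let $s=(3\varepsilon)^{1/(2q)}/\sqrt{P_\rho}$. Since $u\le2$, the gain is at most $1$, so we may assume $s<1$.

Set $h_l=[-\rho\ \ 1]\Phi^lB$ for $l<M$ and $h_l=0$ otherwise. This sequence is absolutely summable, and $h_0=-\rho$. After rescaling the constraint, (3) gives constants $\tilde\gamma_k$ with
$$y(k)\le2-\tilde\gamma_k+\Xi_k,\qquad\Xi_k=\sum_{l<k}h_ld(k-1-l),\qquad\Pr[\Xi_k>\tilde\gamma_k]\le\varepsilon.\tag{19}$$
Let $\mu=\sum_{l\ge0}\rho^{l-1}h_l$.

**Part I. Lower bound on the tightening:** Let $d_0^\star=-1$ and $d_l^\star=\rho^{l-1}$ for $l\ge1$. Consider the event that, for every $l<k$, each component of $w(k-1-l)$ is within $1-(1-s)|d_l^\star|$ of $(1-s)d_l^\star$. This box lies in the support and has probability
$$\prod_{l<k}\big(1-(1-s)|d_l^\star|\big)^q\ge s^{2q}P_\rho^q=3\varepsilon.$$
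Conditioned on the box, $\Xi_k$ is symmetric about $\underline\gamma_k:=(1-s)\sum_{l<k}h_ld_l^\star$. Hence, $\Pr[\Xi_k\ge\underline\gamma_k]>\varepsilon$, and so
$$\tilde\gamma_k\ge\underline\gamma_k,\qquad\lim_{k\to\infty}\underline\gamma_k=(1-s)(1+\rho+\mu).$$

**Part II. Performance bound:** Since $y(k+1)=x_1(k)-\rho x_1(k+1)$ and $x_1$ is bounded,
$$u(k)+d(k)=\sum_{t\ge0}\rho^ty(k+2+t).$$
Insert (19) on the right. The coefficient of $d(k)$ is then $\mu+1$, and that of $d(k+j)$, $j\ge1$, is $\mu\rho^j$. Thus,
$$u(k)\le\sum_{t\ge0}\rho^t(2-\underline\gamma_{k+2+t})+Y_k+\mu\sum_{j\ge0}\rho^jd(k+j),$$
where $Y_k$ is a linear function of $d(0),\dots,d(k-1)$ and has zero mean.

The last term is independent of $\mathcal F_k$, while all other terms are $\mathcal F_k$-measurable. We may therefore replace it by its essential infimum $-|\mu|/(1-\rho)$. Taking expectations yields
$$\limsup_{k\to\infty}\mathbb E[u(k)]\le\frac{2-(1-s)(1+\rho+\mu)-|\mu|}{1-\rho}\le1+\frac{1+\rho}{1-\rho}\,s.$$
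Together with $J_{\rm rob}=-1$, this proves the claim. ∎
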